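\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}^n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\search}{\textbf{Search}\xspace}
\newcommand{\poll}{\textbf{Poll}\xspace}
\newcommand{\revpoll}{\textbf{Revealing Poll}\xspace}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}

\title{A short proof and a corrected statement of the revealing poll theorem for discontinuous functions}
\author{Claude}
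\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the convergence theorem of Audet, Bouchet and Bourdin for direct search with a random revealing poll step.
The proof rests on one observation: accepted trial points have strictly decreasing values, whereas random points of a ball keep falling on both sides of the median of the objective function on that ball.
Rejected points therefore accumulate everywhere near each refined point.
This gives the density conclusions, and one inequality then gives the optimality conclusions.
Read word for word, the original statement is false.
Two conditions that its proof uses tacitly must be stated, and its claim about the branch containing the iterates must be amended.
A counterexample justifies each change.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \textit{directional direct search method} (dDSM) uses only function values to address the problem
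\[
\underset{x\in\R^n}{\text{minimize}}~f(x)\quad \text{s.t.}\quad x\in\Omega,
\]
where $f:\R^n\to\R\cup\{+\infty\}$ and $\Omega\subseteq\R^n$.
Vicente and Cust\'odio~\cite{VC} obtained optimality conditions for discontinuous $f$ at a limit $x_*$ of iterates $x_k$, provided that $f(x_k)\to f(x_*)$.
Audet, Bouchet and Bourdin~\cite{ABB} showed that this convergence can fail.
To restore it, they added to the dDSM the random \revpoll step of~\cite{ABK}.
The subject of this note is the resulting convergence theorem~\cite[Theorem~1]{ABB}.

Write $\B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\Sph$ for the unit sphere of $\R^n$.
The method~\cite[Algorithm~1]{ABB} starts from $x_0\in\Omega$ with $f(x_0)<+\infty$ and from a step size $\alpha_0>0$.
It uses a radius $R>0$ and a continuous nondecreasing function $\rho:\R^+\to\R^+$, possibly zero, with $\rho(t)=o(t)$ as $t\searrow0$.
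Call a point $t$ \textit{improving} at iteration $k$ when
\[
t\in\Omega\quad\text{and}\quad f(t)<f(x_k)-\rho(\norm{t-x_k}).
\]
Iteration $k$ examines three finite sets in turn:
\begin{itemize}
\item \search: an arbitrary set $S_k$, possibly empty;
\item \revpoll: $P_k^r=x_k+D_k^r$, where $D_k^r$ consists of one or more independent uniform draws from $\B_R(0)$;
\item \poll: $P_k=x_k+\alpha_kD_k$, where $D_k$ positively spans $\R^n$.
\end{itemize}
The first set containing an improving point ends the iteration, and $x_{k+1}$ is one of its improving points.\footnote{The expression minimized in~\cite[Algorithm~1]{ABB} to select this point omits $f(t)$, which is a misprint. The selection rule plays no role here.}
If there is none, the iteration is \textit{unsuccessful}: $x_{k+1}=x_k$ and the step size is reduced.
The details of the step size update are not needed.
Set $\PP_k=P_k^r\cup P_k$.
So that probabilities make sense, $f$ and $\Omega$ are Borel and all choices are measurable.

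An infinite set $K$ of unsuccessful iterations indexes a \textit{refining subsequence}, with \textit{refined point} $x_*$, when $(x_k,\alpha_k)\to(x_*,0)$ along $K$.
Its set $\D$ of \textit{refining directions} gathers the cluster points of the sequences $(d_k/\norm{d_k})_{k\in K}$ with $0\ne d_k\in D_k^r\cup D_k$.
The hypothesis and the theorem of~\cite{ABB} can be restated as follows.

\begin{assumption}[{\cite[Assumption~1]{ABB}}]
\label{hyp}
Each refined point $x_*$ has a neighborhood $B$ partitioned into nonempty sets $B_1,\dots,B_{n_B}$ such that $\cl(B_i)=\cl(\inte(B_i))$ and $f$ is Lipschitz-continuous on $\inte(B_i)$, hence extends continuously from $\inte(B_i)$ to $\cl(B_i)$.
The partition set containing $x_*$ is denoted by $B_*$.
\end{assumption}

\begin{quote}
\textbf{\cite[Theorem~1]{ABB}}
Suppose that Assumption~\ref{hyp} holds, that $\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded and that $f$ is bounded below on this set.
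Let $K$ index a refining subsequence with refined point $x_*\in\Omega$.
Then (a)~$\D$ is almost surely dense in $\Sph$.
Suppose also that $f$ is lower semicontinuous at $x_*$.

When $x_*\in\inte(B_*)$, (b)~$f(x_k)\to f(x_*)$ along $K$, and the Clarke derivative $f_C^\circ(x_*;d)$ is nonnegative for each $d\in\D$ in the tangent cone $T_\Omega(x_*)$.

When $x_*\in\partial B_*$, there is an infinite $K_*\subseteq K$ such that (c)~$f(x_k)\to f(x_*)$ along $K_*$, (d)~$x_k\in\cl(B_*)$ for $k\in K_*$, and (e)~$\bigcup_{k\in K_*}\PP_k$ is almost surely dense in $B\cap\B_R(x_*)$.
\end{quote}

This statement cannot be proved word for word, for three reasons.
Claims (a) and (e) require that $K$ not be selected by looking at where the draws fall.
Claim (c) requires that the value $f(x_*)$ can be approached through feasible interior points.
The proof in~\cite{ABB} takes both conditions for granted.
Finally, claim (d) always holds for some partition set, and it holds for $B_*$ when $f$ jumps at $x_*$, but it can fail for $B_*$ otherwise.

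Section~\ref{sec:counter} establishes these failures, and Section~\ref{sec:earlier} reviews the earlier proofs.
Section~\ref{sec:proof}, which does not depend on them, proves (a)--(e) with these three amendments as Theorem~\ref{th}.
It covers constraints, any function $\rho$, any number of draws per iteration and any number of refined points.

\section{A two-variable counterexample to the literal statement}
\label{sec:counter}

\subsection{Construction of the problems and of the dDSM instance}

Let $C={]}-\infty,0[^2$, and partition $B=\R^2$ into $B_1=C\cup\{0\}$ and $B_2=\R^2\setminus B_1$.
Consider the problems
\[
\begin{array}{lll}
(\mathrm{P}_1) & \Omega=\R^2, & f(x)=\norm{x};\\
(\mathrm{P}_2) & \Omega=\R^2\setminus C, & f(x)=\norm{x}-\mathbf{1}_{B_1}(x);\\
(\mathrm{P}_3) & \Omega=\R^2, & f(x)=\norm{x}-\mathbf{1}_{\{0\}}(x).
\end{array}
\]
Each meets the hypotheses of~\cite[Theorem~1]{ABB} at $x_*=0\in\partial B_*$, with $B_*=B_1$.
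In each, $f$ is the norm on $\Omega\setminus\{0\}$.

Take $\rho\equiv0$, $R=\alpha_0=1$, $x_0=e_1/4$, $D_k=\{\pm e_1,\pm e_2\}$ and a single draw $D_k^r=\{u_k\}$.
Let $S_k$ be empty for even $k$ and equal to $\{\norm{x_k}e_1/2\}$ for odd $k$.
Halve the step size after a failure and keep it after a success.

\begin{lemma}
\label{lem:instance}
On each problem, almost surely, $x_{2q}=s_qe_1$ with $0<s_q\le2^{-q-2}$ for all $q\in\N$, all odd iterations succeed, and all but finitely many even iterations fail.
\end{lemma}

\begin{proof}
Almost surely $x_k+u_k\ne0$ for all $k$.
Assume by induction that $x_{2q}$ has the stated form and that $\alpha_{2q}\ge2^{-q}$.
The points of $P_{2q}$ have norm at least $3s_q$, so none is improving, and $0<\norm{x_{2q+1}}\le s_q$.
The next \search step succeeds, with $0<s_{q+1}\le s_q/2$ and $\alpha_{2q+2}\ge\alpha_{2q}/2$.
This completes the induction.
Iteration $2q$ succeeds only if $\norm{x_{2q}+u_{2q}}<2^{-q-2}$, which has probability at most $4^{-q-2}$.
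These probabilities are summable, and the last claim follows.
\end{proof}

\subsection{Contradiction to the literal claims}
\label{sec:contradiction}

By Lemma~\ref{lem:instance}, the set $K$ of all unsuccessful iterations almost surely indexes a refining subsequence with refined point $0$.
So does its subset $K'=\{k\in2\N:u_k\in[0,+\infty[^2\}$.

On $(\mathrm{P}_1)$, neither the trial points nor the refining directions of $K'$ meet $C$, so (a) and (e) fail for $K'$.
Moreover $x_k\notin\cl(B_*)$ for all $k\in K$, so (d) fails for every refining subsequence.

On $(\mathrm{P}_2)$ and $(\mathrm{P}_3)$, $f(x_k)\to0$ while $f(x_*)=-1$, so (c) fails for every refining subsequence.
The cause in $(\mathrm{P}_2)$ is that $\inte(B_*)$ is infeasible.
The cause in $(\mathrm{P}_3)$ is that $f$ differs at $x_*$ from its continuous extension from $\inte(B_*)$.

\section{Analysis of the earlier proofs}
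\label{sec:earlier}

The proof in~\cite{ABB} has three parts.
First, \cite[Lemma~2]{ABB}, modeled on~\cite[Lemma~4.12]{ABK}, treats directions and trial points separately, the latter through three nested extractions and a comparison of the volumes of moving intersections of balls.
Second, three steps of the proof of~\cite[Theorem~4.1]{VC} are imported to reduce to $\rho\equiv0$ and to obtain (b) and (d).
Third, identities between closures of intersections lead to (e) and (c).
The first part regards the draws indexed by $K$ as independent and uniform.
This needs an argument even when $K$ is the set of all unsuccessful iterations, since $k\in K$ implies that the draws of iteration $k$ were rejected.

Two later proofs concern modified algorithms.
The journal version~\cite{ABBj}, as described in~\cite[Section~4.1]{Cover}, uses a prescribed dense sequence of directions and assumes a unique refined point.
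The covering step of~\cite{Cover} removes this assumption by choosing trial points far from all previous ones.
Its analysis combines a covering oracle, a compactness argument, a topological proposition and a passage to the limit~\cite[Definition~1 and Propositions~3, 8 and~2]{Cover}.
It yields local optimality and the density of the whole history of trial points.
Inequality~\eqref{eq:key} below is the counterpart of~\cite[Proposition~2]{Cover}, and the idea of aiming at such an inequality comes from that work.

That random draws hit a fixed target infinitely often is classical in random search~\cite{SW}, and is a special case of L\'evy's extension of the Borel--Cantelli lemmas.
Greenstein and Hallak~\cite[Lemma~4.2]{GH} apply this principle at all cluster points at once, in a study of locally Lipschitz functions.
Their lemma is the closest result to Lemma~\ref{lem:main} below, but it does not say that the draws concerned are rejected.
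The median argument supplies this property, and to the best of our knowledge it is new in this context.

\section{A short proof of the theorem}
\label{sec:proof}

\subsection{Framework}

Let $u_k$ be the last draw of $D_k^r$ and let $y_k=x_k+u_k$.
By convention, the draws are made even when the \revpoll step is skipped.
Let $\F_k$ be the $\sigma$-algebra of everything that precedes $u_k$: the earlier iterations, $x_k$, $\alpha_k$, $S_k$ and the other draws of iteration $k$.
Given $\F_k$, the point $y_k$ is uniform on $\B_R(x_k)$.

A random set $J\subseteq\N$ is \textit{predictable} when $\{k\in J\}\in\F_k$ for all $k$.
Write
\[
J^\circ=\{k\in J:\text{no point of }S_k\cup P_k^r\text{ is improving}\}.
\]
The equality $K=J^\circ$ expresses that $K$ uses no information on $u_k$ to select $k$, except that $y_k$ was rejected.
It holds with $J=K$ whenever a set $K$ fixed in advance turns out to be refining.
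If each $D_k$ is chosen before $u_k$ is drawn, it also holds for the set of all unsuccessful iterations, with $J=\{k:\text{no point of }P_k\text{ is improving}\}$.

The Clarke derivative is understood as in~\cite{AD,VC}.
The hypertangent cone $H_\Omega(x_*)$ consists of the vectors $v$ such that $x+tw\in\Omega$ for all $x\in\Omega$ near $x_*$, all $w$ near $v$ and all small $t>0$.
For $f$ Lipschitz-continuous near $x_*$ and $v\in H_\Omega(x_*)$,
\[
f_C^\circ(x_*;v)=\limsup_{\substack{x\to x_*,\ t\searrow0\\ x,\ x+tv\in\Omega}}\frac{f(x+tv)-f(x)}{t},
\]
and $f_C^\circ(x_*;\cdot)$ is extended by continuity to $T_\Omega(x_*)=\cl(H_\Omega(x_*))$.
This definition presupposes $H_\Omega(x_*)\neq\emptyset$, as does~\cite[Theorem~4.1]{VC}, from which~\cite{ABB} takes claim~(b).

\subsection{Analysis of the algorithm}

The following lemma requires no continuity of $f$.

\begin{lemma}
\label{lem:main}
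Let $J$ be predictable.
Almost surely, for every cluster point $x$ of $(x_k)_{k\in J^\circ}$ and every $y\in\B_R(x)$, the pair $(x,y)$ is a cluster point of $(x_k,y_k)_{k\in J^\circ}$.
\end{lemma}

\begin{proof}
Fix open balls $U$ and $V$, with rational centers and radii, such that $V\subseteq\B_R(x)$ for all $x\in U$.
Let $Q$ be the set of $k\in J$ such that $x_k\in U$ and none of the points generated before $y_k$ at iteration $k$ is improving.
This set is predictable.

First, let $W\subseteq V$ be a Borel set with $p=\vol(W)/\vol(\B_R(0))>0$.
Fix $\ell\in\N$.
For $k\ge\ell$, let $A_k\in\F_k$ be the event that $k\in Q$ and that $y_j\notin W$ for all $j\in Q$ with $\ell\le j<k$.
The events $A_k\cap\{y_k\in W\}$ are disjoint and have probabilities $p\,\Prob(A_k)$.
Thus $\sum_k\Prob(A_k)\le1/p$, and almost surely only finitely many $A_k$ occur.
Since $\ell$ is arbitrary, almost surely, if $Q$ is infinite then $y_k\in W$ for infinitely many $k\in Q$.

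Second, let $m\in\R\cup\{+\infty\}$ be a median of $f$ on $V$, so that $V\cap\{f\le m\}$ and $V\cap\{f\ge m\}$ each fill at least half of $V$.
Take these two sets for $W$.
Almost surely, if $Q$ is infinite, it contains arbitrarily large indices $j<k$ with
\[
y_j,\,y_k\in V\quad\text{and}\quad f(y_j)\le m\le f(y_k).
\]
The points $y_j$ and $y_k$ cannot both be improving, for then $f(y_k)<f(x_k)\le f(x_{j+1})=f(y_j)$.
So $j$ or $k$ belongs to $J^\circ$, and $(x_k,y_k)_{k\in J^\circ}$ visits $U\times V$ infinitely often.

Almost surely this holds for all the countably many pairs $(U,V)$.
Let $x$ be a cluster point of $(x_k)_{k\in J^\circ}$ and let $\norm{y-x}<R$.
Then $(x,y)$ has arbitrarily small neighborhoods $U\times V$ as above, and for each of them $Q\supseteq\{k\in J^\circ:x_k\in U\}$ is infinite.
Hence $(x,y)$ is a cluster point.
The case $\norm{y-x}=R$ follows because cluster points form a closed set.
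\end{proof}

Call $x_*$ \textit{accessible} when it is the limit of points $z_m\in\inte(B_*\cap\Omega)$ with $f(z_m)\to f(x_*)$.
The proof in~\cite{ABB} takes the restriction of $f$ to $B_*$ to be continuous at $x_*$.
With that reading of Assumption~\ref{hyp}, every refined point in $\inte(\Omega)$ is accessible.
Say that $f$ \textit{jumps} at $x_*$ when
\[
\liminf_{x\to x_*,\ x\notin\cl(B_*)}f(x)>f(x_*).
\]
Finally, set $K_i=\{k\in K:x_k\in\cl(B_i)\}$.
In statements about $K_i$, the partition is taken from a countable family fixed before the run.
Such a family always exists, since by Lindel\"of's theorem countably many of the possible sets $\inte(B)$ cover all the others.

\begin{theorem}
\label{th}
Under Assumption~\ref{hyp}, let $J$ be predictable.
Almost surely, every refining subsequence, with index set $K$, refined point $x_*\in\Omega$ and refining directions $\D$, has the following properties.
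\begin{enumerate}
\item If $x_*\in\inte(B_*)$, then $f(x_k)\to f(x_*)$ and, when $H_\Omega(x_*)\ne\emptyset$, $f_C^\circ(x_*;d)\ge0$ for all $d\in T_\Omega(x_*)$.
\item If $x_*$ is accessible and $f$ is lower semicontinuous at $x_*$, then $f(x_k)\to f(x_*)$.
If moreover $f$ jumps at $x_*$, then $x_k\in\cl(B_*)$ for all large $k\in K$.
\item At least one $K_i$ is infinite.
If $K=J^\circ$, then $\D=\Sph$, and $\bigcup_{k\in K_i}\PP_k$ is dense in $\B_R(x_*)$ for every infinite $K_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost surely, Lemma~\ref{lem:main} applies to $\N$ and to the countably many predictable sets $J_i=\{k\in J:x_k\in\cl(B_i)\}$.
Let $f_\infty\ge-\infty$ be the limit of the nonincreasing sequence $(f(x_k))_{k\in\N}$.

Let $y\in\inte(B_*\cap\Omega)\cap\B_R(x_*)$.
Since $K\subseteq\N^\circ$, there is a subsequence of $\N^\circ$ along which $(x_k,y_k)\to(x_*,y)$.
Its points $y_k$ are eventually feasible and are not improving, so $f(x_k)\le f(y_k)+\rho(\norm{y_k-x_k})$.
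As $f$ is continuous at $y$,
\begin{equation}
\label{eq:key}
f_\infty\le f(y)+\rho(\norm{y-x_*}).
\end{equation}

1. Here $f$ is continuous at $x_*$, so $f_\infty=f(x_*)$.
For $v\in H_\Omega(x_*)$ and small $t>0$, inequality~\eqref{eq:key} applies to $y=x_*+tv$ and gives $f(x_*+tv)-f(x_*)\ge-\rho(t\norm{v})=o(t)$.
Thus $f_C^\circ(x_*;\cdot)\ge0$ on $H_\Omega(x_*)$, and on $T_\Omega(x_*)$ by continuity.

2. Taking $y=z_m$ in~\eqref{eq:key} and letting $m\to\infty$ gives $f_\infty\le f(x_*)$.
Lower semicontinuity gives the reverse inequality.
If $f$ jumps at $x_*$, infinitely many $k\in K$ with $x_k\notin\cl(B_*)$ would force $f_\infty>f(x_*)$.

3. The finitely many sets $K_i$ cover all large $k\in K$, so one is infinite.
If $K=J^\circ$, then $K_i=J_i^\circ$.
When this set is infinite, $(y_k)_{k\in K_i}$ clusters at every point of $\B_R(x_*)$, which is the density claim.
In particular, for each $d\in\Sph$, the directions $u_k=y_k-x_k$ cluster at $Rd$ along $K_i$, so $d\in\D$.
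\end{proof}

Statement~1 gives (b), for all tangent directions.
Statement~2 gives (c), for the whole sequence.
Statement~3 gives (a) and (e), on the whole ball, with $K_*$ any infinite $K_i$.
The index $i$ can be that of $B_*$, which gives (d), as soon as $(x_k)_{k\in K}$ visits $\cl(B_*)$ infinitely often.
This condition is plainly necessary for (d), and statement~2 guarantees it when $f$ jumps at $x_*$.
The boundedness hypotheses of~\cite[Theorem~1]{ABB} are not used.

The definition of a refining subsequence in~\cite[Section~4.1]{ABB} can also be read as imposing $f(t)\ge f(x_k)-\rho(\norm{t-x_k})$ at infeasible trial points $t$.
Under that reading, and for $K=J^\circ$, the derivation of~\eqref{eq:key} can be run along an infinite $K_i$ and needs no feasibility.
Statements~1 and~2 then hold with $\Omega$ replaced by $\R^n$, including in the definition of accessibility.

\subsection{Arbitrary refining subsequences}

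Statements~1 and~2 place no restriction on $K$.
The density claims can fail for an arbitrary $K$, but they are recovered by adding indices to it.

\begin{proposition}
\label{prop}
Under Assumption~\ref{hyp}, suppose that each $D_k$ is chosen before $u_k$ is drawn.
Almost surely, for every refining subsequence indexed by $K$ and every infinite $K_i$, some $L\supseteq K$ indexes a refining subsequence with the same refined point $x_*$, whose refining directions fill $\Sph$, and for which $\bigcup_{k\in L_i}\PP_k$ is dense in $\B_R(x_*)$.
\end{proposition}

\begin{proof}
For $m\ge1$, let $J_{i,m}$ be the predictable set of $k$ such that $x_k\in\cl(B_i)$, $\alpha_k<1/m$ and no point of $P_k$ is improving.
The set $J_{i,m}^\circ$ consists of unsuccessful iterations and contains all large $k\in K_i$.
Let $(w_m)_{m\geq1}$ be dense in $\B_R(x_*)$.
Lemma~\ref{lem:main} provides $k_1<k_2<\cdots$ with $k_m\in J_{i,m}^\circ$ and $\norm{x_{k_m}-x_*}+\norm{y_{k_m}-w_m}<1/m$.
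Then $L=K\cup\{k_m:m\ge1\}$ is refining, and $(y_k)_{k\in L_i}$ clusters at every point of $\B_R(x_*)$.
Conclude as in statement~3.
\end{proof}

The condition on $D_k$ cannot be dropped.
On $(\mathrm{P}_1)$, add the direction $-x_k/(2\alpha_k)$ to $D_k$ whenever $u_k\notin[0,+\infty[^2$.
Every unsuccessful iteration then lies in the set $K'$ of Section~\ref{sec:contradiction}, whose trial points avoid $C$.

\section{Discussion}

The proof of Theorem~\ref{th} consists of Lemma~\ref{lem:main} and inequality~\eqref{eq:key}, and it invokes no earlier convergence result on direct search.
Because the target ball is fixed, the probability of hitting it is a constant, and no volumes have to be compared.
Because the lemma tracks the pair $(x_k,y_k)$, it yields the directions together with the trial points, and $\rho$ passes to the limit unchanged.
Because~\eqref{eq:key} serves both the interior case and the boundary case, the steps imported from~\cite{VC} and the identities between closures are no longer needed.

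Lemma~\ref{lem:main} with $J=\N$ also shows that, almost surely, the trial points are dense around all refined points simultaneously.
This is the covering property~\cite[Property~1]{Cover}.
Its failure in the presence of several refined points, discussed in~\cite[Section~4.1]{Cover}, therefore has probability zero for the independent uniform draws considered here.

\end{document}
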